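# Limits of Rao-Blackwellization for Metropolis Schemes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rao-Blackwellized Metropolis estimator of Casella and Robert is the conditional expectation of the usual average given all the candidates. Each candidate is generated from the current state, so the candidates carry information about the acceptance decisions. We ask how much randomness they leave to be integrated out. For a random walk with normal increments in large dimension $d$, and an integrand with values in $[0,1]$, the variance of an $n$-step average decreases by at most $n^{-2}+2n^{-1}d^{-1/2}(4/5)^{d/2}$, whatever the target and the covariance of the increments. The order of the second term is exact for the most favorable targets. Over all symmetric log-concave increments, the best exponential rate is obtained by replacing $4/5$ with $16(2-\sqrt3)/(3\sqrt3)\approx0.825$. Rare events are an exception. For the stationary normal random walk and an event of probability $e^{-\kappa d}$, the largest relative improvement in long runs, over all targets and such events, is exponentially small if $\kappa<1/2$ and tends to 100% if $\kappa>1/2$.

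*Keywords:* Metropolis algorithm, Rao-Blackwell Theorem, random walk, Hellinger affinity, log-concave density, Young's inequality, rare events.

## 1. Introduction.

Casella and Robert (1994, 1996) improve the Metropolis average by conditioning on the candidates, which integrates out the uniform variables of the acceptance step. In their one-dimensional experiments, the mean squared error decreases by 42% to 50% with independent candidates, and by 0.07% to 26% with a random walk. The two settings differ in an important respect. Independent candidates say nothing about the uniform variables. In a random walk, the next candidate is centered at the present one if it was accepted, and at an older point otherwise. To what extent, then, do the candidates already determine the chain?

Later work has mostly dealt with the independent case (Atchadé and Perron, 2005; Jacob, Robert and Smith, 2011) or with cheaper constructions. Delmas and Jourdain (2009) study a one-step conditioning and show that it can increase the asymptotic variance. Douc and Robert (2011) smooth the holding times by means of additional candidates, and Deligiannidis and Lee (2018) point out limits on the gain from such weights. The objection usually raised against the original estimator is its quadratic cost (see Robert and Roberts, 2021). We know of no earlier analysis of how its improvement depends on the dimension.

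We show that, for normal and log-concave random walks in large dimension, the candidates determine all but an exponentially small proportion of the states in a long run. The improvement for bounded integrands is then exponentially small, however cheaply the estimator is computed. These upper bounds are uniform in the target, require no mixing assumption, and have exact exponential rates.

The proofs compare two chains that are independent given the candidates. Exchanging them where they differ is a device from disagreement percolation (van den Berg, 1993). Summing Hellinger affinities over the possible disagreements is the classical bound for decoding convolutional codes (Viterbi, 1971), and the lower bound uses side information as in Forney (1972).

Section 2 gives bounds for general Metropolis algorithms. Section 3 evaluates them for normal candidates, including Langevin and autoregressive ones, and Section 4 treats log-concave random walks. Section 5 considers unbounded integrands and finds the threshold $e^{-d/2}$ for rare events. Section 6 concludes.

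## 2. The Improvement in the General Metropolis Case.

The chain starts from $Z_0=Y_0$ in $\mathbb R^d$. For $t=1,\ldots,n$, a candidate $Y_t\sim g(y|Z_{t-1})$ is generated. We set $Z_t=Y_t$ with probability $\rho(Z_{t-1},Y_t)$, and $Z_t=Z_{t-1}$ otherwise. By a *random walk* with target $f$ we mean that $g(y|x)=q(y-x)$, with $q$ even, and $\rho(x,y)=1\wedge f(y)/f(x)$. The chain is *stationary* if $Z_0\sim f$.

With $Y=(Y_0,\ldots,Y_n)$ and $S=\sum_{t=0}^nh(Z_t)$, the two estimators are
$$\hat\tau_1=S/(n+1),\qquad \hat\tau_2=\mathbb E[\hat\tau_1|Y].$$
(They are $\hat\tau_7$ and $\hat\tau_8$ in Casella and Robert, 1994.) They have the same mean, so the decrease in mean squared error is
$$\Delta_n=\operatorname{var}(\hat\tau_1)-\operatorname{var}(\hat\tau_2)=\mathbb E[\operatorname{var}(S|Y)]/(n+1)^2 .$$

Let $J_t$ be the index of the last candidate accepted by time $t$, with $J_0=0$, so that $Z_t=Y_{J_t}$. Given $Y_0$, the joint density of the candidates and of $J$ is $\prod_{t=1}^n e_t(j_{t-1},j_t)$, where
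$$e_t(i,t)=g(y_t|y_i)\rho(y_i,y_t),\qquad e_t(i,i)=g(y_t|y_i)\{1-\rho(y_i,y_t)\}.\qquad (i<t)$$
In particular, $J$ is a Markov chain given $Y$.

Let $J'$ be an independent copy of $J$ given $Y$, and put $Z'_t=Y_{J'_t}$. A *block* is a maximal interval $I$ of times at which $J_t\ne J'_t$. We write $D_I=\sum_{t\in I}\{h(Z_t)-h(Z'_t)\}$.

**Lemma 2.1** *Summing over the blocks,*
$$\operatorname{var}(S|Y)=\tfrac12\,\mathbb E\Big[\sum_I D_I^2\,\Big|\,Y\Big].$$

*Proof.* The left side equals $\frac12\mathbb E[(\sum_ID_I)^2|Y]$. Fix two distinct intervals and, on the event that both are blocks, exchange $J$ and $J'$ on the first. The paths coincide at the times adjacent to this block, so the exchange only permutes factors $e_t$ between them. It is therefore an involution that preserves the conditional distribution and the blocks. It changes the sign of the first $D_I$ and leaves the second unchanged, so the cross terms vanish. ■

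On a block $[a,b]$ with $b<n$, exactly one copy accepts at time $a$, at most one accepts at each time in $(a,b]$, and both accept at time $b+1$. We call such a list of decisions, up to a shift in time, a *pattern* $\omega$ of length $m(\omega)=b-a+1$. Let $a=t_1<\cdots<t_r$ be the times at which exactly one copy accepts, and let $t_{r+1}=b+1$. The pattern is determined by the gaps $k_i=t_{i+1}-t_i$, whose sum is $m(\omega)$, and by one of the $2^r$ choices of accepting copies.

A block of length $m+1\geq2$ that ends at $n$ is obtained from a pattern of length $m$ by replacing the final double acceptance with one of the three other pairs of decisions. The only remaining possibility is the block $\{n\}$.

Fix any of these lists of decisions, starting at time $a$. Given the common state $x$ at time $a-1$ and the candidates involved, the list determines the states $z_t,z'_t$ of the two copies. It also determines the products $w,w'$ of their factors $e_t$ over the times involved. Put $H(w,w')=ww'/(w+w')$, with $H(0,0)=0$, and note that
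$$\tfrac12(w\wedge w')\le H(w,w')\le w\wedge w',\qquad H(w,w')\le\tfrac12\sqrt{ww'} .$$

**Lemma 2.2** *On the event that $J_{a-1}=J'_{a-1}$ and that the two copies then follow the given list, the distribution of $Z_{a-1}$ and of the candidates involved is bounded by*
$$P(Z_{a-1}\in dx)\,H(w,w')\prod_t dy_t .$$

*Proof.* Let $F_i$ be the sum of $\prod_{t<a}e_t$ over the paths with $j_{a-1}=i$. Let $C$ be the corresponding sum over the continuations after the final double acceptance, with $C=1$ if the list ends at $n$. The density $p$ of the candidates satisfies $p\ge F_i(w+w')C$. Their density on the event, with $J_{a-1}=i$, is thus
$$p\,\frac{F_iwC}{p}\,\frac{F_iw'C}{p}\le F_i\,H(w,w')\,C .$$
The factor $C$ integrates to one over the later candidates. Summing over $i$ and integrating over the earlier candidates gives the distribution of $Z_{a-1}$. ■

For $0<s<1$, define
$$K_s(\omega)=\sup_x\int\prod_{t=a}^{b+1}g(y_t|z_{t-1})^s\,g(y_t|z'_{t-1})^{1-s}\,dy_t,\qquad \Lambda_s=\sum_\omega m(\omega)^2K_s(\omega).$$
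We omit $s$ when $s=1/2$. These quantities depend only on $g$. For a random walk we also define
$$T(q)=\iint q(\xi)\,\{q(\zeta)\wedge q(\zeta-\xi)\}\,d\xi\,d\zeta .$$

**Proposition 2.3** *For any acceptance probability $\rho$, any distribution of $Z_0$ and any $h$ with values in $[0,1]$,*
$$(n+1)^2\Delta_n\le\tfrac12\,\mathbb E\sum_I|I|^2\le\tfrac14\{1+(n+11)\Lambda\}.\tag{2.1}$$
*For a random walk, we also have*
$$(n+1)^2\Delta_n\le\tfrac14+3\Lambda+(n-1)\Big\{T(q)+\tfrac14\sum_{m(\omega)\ge2}m(\omega)^2K(\omega)\Big\}.\tag{2.2}$$

*Proof.* The first inequality follows from Lemma 2.1. By Lemma 2.2, a pattern $\omega$ starts at a given time with probability at most $K(\omega)/2$. There are at most $n-1$ starting times, so the blocks ending before $n$ contribute at most $(n-1)\Lambda/2$ to $\mathbb E\sum|I|^2$.

The same probability bound holds for the three variants of $\omega$ that end at $n$. They contribute at most $\frac32\sum\{m(\omega)+1\}^2K(\omega)\le6\Lambda$. For the block $\{n\}$, each of the two lists has $H=g\rho(1-\rho)\le g/4$, so the contribution is at most $1/2$. This proves (2.1).

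For (2.2), use $H\le w\wedge w'$ to bound the probability of each of the two patterns of length one by $T(q)$. ■

Since $\sum|I|^2$ bounds the number of times at which the copies differ, (2.1) also measures how well the chain can be reconstructed from its candidates.

To evaluate $K(\omega)$, put
$$G(y|u,v)=\sqrt{g(y|u)g(y|v)},\qquad B(u,v)=\int G(y|u,v)\,dy .$$
Just before time $t_i$, let $u_i$ be the state of the copy that is about to accept and $v_i$ the state of the other. Then $u_1=v_1=x$ and $\{u_{i+1},v_{i+1}\}=\{y_{t_i},v_i\}$. Every candidate other than $y_{t_1},\ldots,y_{t_r}$ appears in a single factor and can be integrated out. The integral defining $K(\omega)$ becomes
$$\int B(y_{t_r},v_r)\prod_{i=1}^rG(y_{t_i}|u_i,v_i)\,B(y_{t_i},v_i)^{k_i-1}\,dy_{t_i}.\tag{2.3}$$

We now turn to lower bounds, which only require the patterns of length one.

**Lemma 2.4** *For a stationary chain and $h=\mathbb I_A$,*
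$$(n+1)^2\Delta_n\ge(n-1)\int_{x\notin A}\int_{y\in A}\int_{y'\notin A}f(x)H(w,w')\,dy'\,dy\,dx,$$
*where*
$$w=g(y|x)\rho(x,y)\,g(y'|y)\rho(y,y'),\qquad w'=g(y|x)\{1-\rho(x,y)\}\,g(y'|x)\rho(x,y').$$

*Proof.* The set $\mathcal T=\{1\le t<n:Y_t\in A,\ Y_{t+1}\notin A\}$ is a function of $Y$ and contains no two consecutive times. Conditioning further on $(J_t)_{t\notin\mathcal T}$ can only reduce the expected conditional variance, and it makes the remaining $J_t$'s independent. For $t\in\mathcal T$, on the event $\{Z_{t-1}\notin A,\ J_{t+1}=t+1\}$, the conditional variance of $h(Z_t)$ is $ww'/(w+w')^2$, evaluated at $(Z_{t-1},Y_t,Y_{t+1})$. On $\{J_{t+1}=t+1\}$ this triple has density $f(x)(w+w')$. It remains to integrate and to sum over $t$. ■

The largest improvement available to a stationary random walk is measured by
$$\Gamma(q)=\limsup_{n\to\infty}\ \sup_{f,\ 0\le h\le1}n\Delta_n .$$

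**Proposition 2.5** *For every even density $q$, $\ T(q)/24\le\Gamma(q)\le\Lambda/4$.*

*Proof.* The upper bound follows from (2.1). For the lower bound, take $\delta,\varepsilon\in(0,1)$ and an integer $N$. Let $A$ be the set where the fractional part of $Nx_1$ is less than $\delta$, and consider the *striped target*
$$f\propto\mathbb I_{[0,N]^d}\,(\varepsilon\mathbb I_A+\mathbb I_{A^c}),\qquad p=P^f(A)=\frac{\delta\varepsilon}{1-\delta+\delta\varepsilon}.$$
When the three points of Lemma 2.4 lie in the cube, $\rho(x,y)=\varepsilon$ and $\rho(y,y')=\rho(x,y')=1$. With $\xi=y-x$ and $\zeta=y'-x$, we get
$$H(w,w')=\Phi(\xi,\zeta):=q(\xi)\,H\big(\varepsilon q(\zeta-\xi),(1-\varepsilon)q(\zeta)\big).$$

As $N\to\infty$, uniformly in $x$,
$$\iint\Phi(\xi,\zeta)\,\mathbb I_A(x+\xi)\,\mathbb I_{A^c}(x+\zeta)\,d\xi\,d\zeta\to\delta(1-\delta)\iint\Phi .$$
Indeed, this holds when $\Phi$ is the indicator of a box, and it extends to integrable $\Phi$ by approximation. The probability under $f$ of being within a fixed distance of the boundary of the cube tends to zero. Hence, for $h=\mathbb I_A$,
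$$\liminf_{N\to\infty}\,(n+1)^2\Delta_n\ge(n-1)(1-p)\,\delta(1-\delta)\iint\Phi.\tag{2.4}$$
For $\delta=\varepsilon=1/2$ we have $p=1/3$ and $\iint\Phi\ge T(q)/4$, which gives the result. ■

## 3. Normal Candidates.

Suppose that $g(\cdot|x)$ is $\mathcal N(\mu(x),\Sigma)$ and that, for some $c>0$,
$$|\Sigma^{-1/2}\{\mu(x)-\mu(y)\}|\ge c\,|\Sigma^{-1/2}(x-y)|\qquad\text{for all }x,y.$$
The random walk has $c=1$. Define
$$b_k=\{1+kc^2s(1-s)\}^{-d/2},\qquad M_j=2\sum_{k\ge1}k^jb_k .$$

**Proposition 3.1** *Under this assumption, $K_s(\omega)\le\prod_ib_{k_i}$. If $M_0<1$, then*
$$\Lambda_s\le\frac{M_2}{(1-M_0)^2}+\frac{2M_1^2}{(1-M_0)^3}.\tag{3.1}$$
*For fixed $c$ and $s$, as $d\to\infty$, we have $\Lambda_s\le(2+o(1))b_1$, and the patterns of length at least two contribute $O(b_2+b_1^2)$.*

*Proof.* By a linear change of variables we may take $\Sigma=I$. The function $g(\cdot|u)^sg(\cdot|v)^{1-s}$ is a normal density with covariance $I$, multiplied by
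$$B_s(u,v)=\exp\{-s(1-s)|\mu(u)-\mu(v)|^2/2\}.$$
This factor is symmetric in $(u,v)$. Thus (2.3) holds for every $s$, with $B_s$ in place of $B$ and with each $G$ replaced by such a function $G_s$, the roles of $u$ and $v$ being possibly interchanged.

For $\xi\sim\mathcal N(0,I)$, $\theta>0$ and any vector $z$, we have $\mathbb E\exp\{-\theta|z+\xi|^2/2\}\le(1+\theta)^{-d/2}$. Therefore
$$\int G_s(y|u,v)B_s(y,v)^k\,dy\le b_kB_s(u,v).$$
Integrating (2.3) over $y_{t_r}$ produces $b_{k_r}B_s(y_{t_{r-1}},v_{r-1})$, which leaves an integral of the same form. Repeating this step gives the bound on $K_s(\omega)$.

The patterns with $r$ gaps then contribute at most $rM_2M_0^{r-1}+r(r-1)M_1^2M_0^{r-2}$ to $\Lambda_s$, and summing over $r$ gives (3.1). Finally, $\sum_{k\ge2}k^2b_k/b_2$ is finite for $d>6$ and decreases with $d$, which gives the last assertions. ■

**Proposition 3.2** *There is a universal $d_0$ such that the following holds for every normal random walk in dimension $d\ge d_0$. For every target, every distribution of $Z_0$, every $n$ and every $h$ with values in $[0,1]$,*
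$$(n+1)^2\Delta_n\le1+2n\,d^{-1/2}(4/5)^{d/2}.$$
*Conversely, $\Gamma(q)\ge\frac1{14}\,d^{-1/2}(4/5)^{d/2}$.*

*Proof.* Take $\Sigma=I$ and write $\zeta=\xi/2+\eta$. Then
$$q(\xi)\{q(\zeta)\wedge q(\zeta-\xi)\}=q(\xi)e^{-|\xi|^2/8}\,q(\eta)\,e^{-|\xi\cdot\eta|/2}.\tag{3.2}$$
Thus $T(q)=(4/5)^{d/2}\,\mathbb E\,e^{-|\xi\cdot\eta|/2}$, where $\xi\sim\mathcal N(0,\frac45I)$ and $\eta\sim\mathcal N(0,I)$ are independent.

Given $\xi$, the variable $\xi\cdot\eta$ is $\mathcal N(0,|\xi|^2)$. The conditional expectation is therefore at most $4/(\sqrt{2\pi}|\xi|)$, and is equivalent to this bound for large $|\xi|$. Since $\sqrt d/|\xi|\to\sqrt{5/4}$ in mean,
$$T(q)\sim\sqrt{10/(\pi d)}\;(4/5)^{d/2}.$$
By Proposition 3.1, $\Lambda\to0$ and the sum in (2.2) is $O((2/3)^{d/2})$. The two statements follow from (2.2) and Proposition 2.5, because $24/14<\sqrt{10/\pi}<2$. ■

To express the improvement as a percentage, we use the fact that a stationary normal random walk satisfies
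$$\operatorname{var}(\hat\tau_1)\ge\operatorname{var}^f(h)/(n+1).\tag{3.3}$$
This comes from the known positivity of its transition operator $P$ (Baxendale, 2005; Rudolf and Ullrich, 2013). Indeed, in $L^2(f)$,
$$\langle h,Ph\rangle\ge\iint h(x)h(y)\{f(x)\wedge f(y)\}\,q(y-x)\,dx\,dy\ge0,$$
since both kernels are positive semidefinite. As $P$ is self-adjoint, all autocovariances are nonnegative.

**Example 3.1** For the random walk and $s=1/2$, the condition $M_0<1$ holds as soon as $d\ge12$. When $d=100$, (3.1) gives $\Lambda<2.9\times10^{-5}$. For a 5% tail probability, (2.1) and (3.3) then bound the relative improvement in long stationary runs by 0.016%, for every target and every scale.

Langevin candidates have $\Sigma=\sigma^2I$ and $\mu(x)=x+\frac12\sigma^2\nabla\log f(x)$. If $\nabla\log f$ is $L$-Lipschitz and $\sigma^2L<2$, Proposition 3.1 applies with $c=1-\sigma^2L/2$.

Autoregressive candidates have $\mu(x)=cx$, and $c=0$ is the independent case. For $s=1/2$ and $d\ge8$, Bernoulli's inequality gives $b_k\le(1+kc^2d/32)^{-4}$. Hence $\Lambda\to0$ whenever $c^2d\to\infty$, so even a weak dependence on the current state reveals the chain.

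**Example 3.2** The rate $(4/5)^{d/2}$ is already attained in the standard setting. Take the stationary random walk with $f=\mathcal N(0,I)$ and $\Sigma=\sigma^2I$, where $\sigma=\ell/\sqrt d$, and let $h=\mathbb I_{x_1>0}$. Below, $C$ denotes positive constants that depend only on $\ell$, and $d$ is large.

Write $y=x+\sigma\xi$ and $y'=x+\sigma(\xi/2+\eta)$, and let $\rho_*$ be the smaller of $\rho(x,y)\rho(y,y')$ and $\{1-\rho(x,y)\}\rho(x,y')$. By (3.2), the integral in Lemma 2.4 is at least
$$\tfrac12(4/5)^{d/2}\,\mathbb E\big[\rho_*e^{-|\xi\cdot\eta|/2};\ x_1\le0<y_1,\ y'_1\le0\big],$$
where $x\sim f$ is independent of the normal vectors $\xi,\eta$ above. With bars denoting the last $d-1$ coordinates, consider three events.

- The event $\{-\sigma<x_1<0,\ 1<\xi_1<2,\ -2<\eta_1<-1\}$ ensures the three sign conditions and has probability at least $Cd^{-1/2}$.
- The independent event $\{d/2\le|\bar\xi|^2\le d,\ |\bar\eta|^2\le2d,\ |\bar\xi\cdot\bar\eta|\le1\}$ has probability at least $Cd^{-1/2}$, as is seen by splitting $\bar\eta$ along $\bar\xi$.
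- Given these, $\sigma\bar x\cdot\bar\xi$ and $\sigma\bar x\cdot\bar\eta$ are centered normal, with variances in $[\ell^2/2,\ell^2]$ and $[0,2\ell^2]$. So $\{1\le\sigma\bar x\cdot\bar\xi\le2,\ \sigma|\bar x\cdot\bar\eta|\le L\}$ has conditional probability at least $C$ for a large enough $L=L(\ell)$.

On the intersection, $|\xi\cdot\eta|\le5$, the logarithms of $f(x)/f(y)$ and $f(x)/f(y')$ are bounded, and the first exceeds $1/2$. Thus $\rho_*\ge C$ and
$$(n+1)^2\Delta_n\ge C(n-1)\,d^{-1}(4/5)^{d/2}.$$

## 4. Log-Concave Random Walks.

We now ask whether other increments can hide the decisions better. For real $k>0$, put
$$\beta(k)=\sup_x\int g(y|x)B(x,y)^k\,dy .$$
This function is nonincreasing, since $B\le1$.

**Lemma 4.1** *For any $g$, a pattern with one gap satisfies $K(\omega)\le\beta(k_1)$. A pattern with $r\ge2$ gaps satisfies*
$$K(\omega)\le\beta(k_1-\tfrac12)\,\beta(4k_r)^{1/4}\prod_{i=2}^{r-1}\beta(4k_i-2)^{1/4}.$$

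*Proof.* The case $r=1$ is (2.3). Two applications of the Cauchy-Schwarz inequality give
$$\int G(y|u,v)B(y,v)^kdy\le B(u,v)^{1/2}\Big\{\int G(y|u,v)B(y,v)^{2k}dy\Big\}^{1/2}\le B(u,v)^{1/2}\beta(4k)^{1/4}.$$
Apply this in (2.3), first with $k=k_r$ and then with $k=k_i-\frac12$ for $i=r-1,\ldots,2$. The remaining integral, over $y_{t_1}$, is at most $\beta(k_1-\frac12)$. ■

We use two published inequalities. The first is the sharp form of Young's inequality (Beckner, 1975; Brascamp and Lieb, 1976). If $1<a,c<\infty$ and $2/a=1+1/c$, then, on $\mathbb R^d$,
$$\|u*u\|_c\le(A_a^2A_{c'})^d\,\|u\|_a^2,\qquad A_a^2=a^{1/a}/(a')^{1/a'},$$
where a prime denotes the conjugate exponent. The second states that $\alpha\mapsto\alpha^d\int q^\alpha$ is log-concave on $(0,\infty)$ when $q$ is a log-concave density (Fradelizi, Madiman and Wang, 2016, Theorem 2.9). Define
$$\varphi(k,\varepsilon)=(1-\varepsilon)^{2(1-\varepsilon)}\,(4\varepsilon/k)^\varepsilon\,(1+\varepsilon/k)^{k+\varepsilon}.$$

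**Lemma 4.2** *For a log-concave random walk and $0<\varepsilon<1\wedge k$, we have $\beta(k)\le\varphi(k,\varepsilon)^{d/2}$.*

*Proof.* Here $B(x,y)=(\sqrt q*\sqrt q)(y-x)$. Put $t=\varepsilon/k$, $\alpha_1=1/(1-\varepsilon)$ and $\alpha_2=1/(1+t)$. Hölder's inequality gives
$$\beta(k)\le\Big(\int q^{\alpha_1}\Big)^{1-\varepsilon}\|\sqrt q*\sqrt q\|_{1/t}^k .$$
For $c=1/t$ and $a=2/(1+t)$, we have $(A_a^2A_{c'})^2=(4t)^t(1+t)^{-(1+t)}$. Young's inequality therefore yields
$$\beta(k)\le\{(4t)^\varepsilon(1+t)^{-(k+\varepsilon)}\}^{d/2}\Big(\int q^{\alpha_1}\Big)^{1-\varepsilon}\Big(\int q^{\alpha_2}\Big)^{k+\varepsilon}.$$
The mean of $\alpha_1$ and $\alpha_2$, with weights proportional to $1-\varepsilon$ and $k+\varepsilon$, is equal to $1$, and $\alpha^d\int q^\alpha=1$ at $\alpha=1$. By log-concavity, the product of the last two factors is at most $\{(1-\varepsilon)^{1-\varepsilon}(1+t)^{k+\varepsilon}\}^d$. ■

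For $\varepsilon=2/\sqrt3-1$ we have $4\varepsilon(1+\varepsilon)=(1-\varepsilon)^2$, so that $\varphi(1,\varepsilon)$ equals
$$\gamma=(1-\varepsilon)^2(1+\varepsilon)=\frac{16(2-\sqrt3)}{3\sqrt3}=0.8250\ldots$$

**Proposition 4.3** *There are universal constants $C$ and $d_1$ such that every log-concave random walk in dimension $d\ge d_1$ satisfies $\Lambda\le C\gamma^{d/2}$. Moreover, over the even log-concave densities on $\mathbb R^d$,*
$$\sup_q\Gamma(q)=\gamma^{d/2+o(d)},$$
*and this rate is attained by $q(x)\propto e^{-|x|}$.*

*Proof.* Direct evaluation gives
$$\varphi(\tfrac12,\tfrac1{10})<0.91,\qquad\varphi(4,\tfrac13)^{1/4}<0.87,\qquad\varphi(2,\tfrac14)^{1/4}<0.92,$$
and $\varphi(k,\frac12)\le2/\sqrt k$ for $k\ge1$. Consider the series
$$V_1=\sum k^2\beta(k),\quad V_2=\sum k^2\beta(k-\tfrac12),\quad V_3=\sum k^2\beta(4k)^{1/4},\quad V_4=\sum k^2\beta(4k-2)^{1/4},$$
over the integers $k\ge1$. Beyond a universal index, Lemma 4.2 bounds the terms of each series by $2^{-d/2}k^{2-d/32}$. The earlier terms are bounded by the monotonicity of $\beta$. Hence, for large $d$, the four series are at most a universal constant times $\gamma^{d/2}$, $0.91^{d/2}$, $0.87^{d/2}$ and $0.92^{d/2}$, respectively.

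Since $m(\omega)\le r\prod k_i$, Lemma 4.1 gives
$$\Lambda\le2V_1+V_2V_3\sum_{r\ge2}r^22^rV_4^{r-2}.$$
The first claim follows because $0.91\times0.87<\gamma$.

By Proposition 2.5, it remains to bound $T(q)$ from below for $q(x)\propto e^{-|x|}$. This quantity is scale invariant, so we take $q(x)\propto e^{-\sqrt d|x|}$. Stirling's formula for the normalizing constant gives
$$q(x)=(2\pi)^{-d/2}\exp\{d/2-\sqrt d\,|x|+o(d)\}.$$
Let $\sigma_1=2-2/\sqrt3$ and $\sigma_2^2=2/\sqrt3$, so that $\sigma_1^2\sigma_2^2=\gamma$ and $\sigma_2^2+\sigma_1^2/4=4/3$. Let $E$ be the set of $(\xi,\eta)$ for which $|\xi|^2-\sigma_1^2d$, $|\eta|^2-\sigma_2^2d$ and $\xi\cdot\eta$ are all at most $d^{2/3}$ in absolute value.

Under $\mathcal N(0,\sigma_1^2I)\otimes\mathcal N(0,\sigma_2^2I)$, the set $E$ has probability tending to one, and the density on $E$ is $(2\pi e\sigma_1\sigma_2)^{-d}e^{o(d)}$. Its volume is thus $(2\pi e\sigma_1\sigma_2)^de^{o(d)}$. On $E$ we have $|\xi|+|\eta\pm\xi/2|=(2+o(1))\sqrt d$, so the integrand of $T(q)$ at $\zeta=\xi/2+\eta$ is $(2\pi e)^{-d}e^{o(d)}$. Therefore $T(q)\ge\gamma^{d/2}e^{-o(d)}$. ■

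**Example 4.1** Log-concavity cannot simply be dropped. The multivariate Cauchy distribution is the mixture of $\mathcal N(0,\sigma^2I)$ over $\sigma=1/|W|$, with $W\sim\mathcal N(0,1)$. A minimum of mixtures is at least the mixture of the minima, so
$$\int q(\zeta)\wedge q(\zeta-\xi)\,d\zeta\ge P(|W|>\tfrac12)\,P(\sigma\ge|\xi|).$$
Under $q$, the norm $|\xi|$ is at most a universal multiple of $\sqrt d$ with probability at least $1/2$. Hence $\Gamma(q)\ge Cd^{-1/2}$ for a universal $C>0$.

## 5. Unbounded Integrands and Rare Events.

In this section the chain is a stationary normal random walk. An absolute bound says little when $\operatorname{var}^f(h)$ is itself tiny, so we study the relative improvement. We center $h$ and write $\|h\|_r$ for its norm in $L^r(f)$.

**Proposition 5.1** *For $1/2\le s<1$ and every centered, nonzero $h\in L^{2/s}(f)$,*
$$\frac{\Delta_n}{\operatorname{var}(\hat\tau_1)}\le\frac2{n+1}+2\,\frac{n+11}{n+1}\,\Lambda_s\,\frac{\|h\|_{2/s}^2}{\|h\|_2^2}.$$

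*Proof.* By Lemma 2.1, the Cauchy-Schwarz inequality and the symmetry between the two copies,
$$(n+1)^2\Delta_n\le2\,\mathbb E\sum_I|I|\sum_{t\in I}h(Z_t)^2 .$$
The block $\{n\}$ contributes at most $2\|h\|_2^2$. For the other blocks, fix a pattern $\omega$ or one of its variants, a starting time, and a time $t$ in the block.

Since $f(z)\rho(z,y)\le f(y)$, induction along the first copy up to time $t$ gives
$$f(x)\,w\le f(z_t)\prod_uq(y_u-z_{u-1}).$$
By Lemma 2.2 and $H\le w^sw'^{\,1-s}$, the expectation of $h(Z_t)^2$ on this event is at most
$$\int h(z_t)^2f(z_t)^sf(x)^{1-s}\prod_uq(y_u-z_{u-1})^s\,q(y_u-z'_{u-1})^{1-s}\,dy_u\;dx .$$
In the variables $y_u-x$, neither the product nor $z_t-x$ depends on $x$. Hölder's inequality in $x$ thus bounds this integral by $\|h\|_{2/s}^2K_s(\omega)$.

Summing over $t$, the starting times and the lists, as in Proposition 2.3, gives
$$(n+1)^2\Delta_n\le2\|h\|_2^2+2(n+11)\Lambda_s\|h\|_{2/s}^2 .$$
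We conclude by (3.3). ■

With $s=1/2$, the relative improvement in long runs is at most $(4+o(1))(4/5)^{d/2}$ times the square root of the kurtosis of $h$. A substantial improvement therefore requires an extremely irregular integrand, such as the indicator of a rare event. To see how rare, define
$$R_d(p)=\limsup_{n\to\infty}\ \sup_{f,A}\ \frac{\Delta_n}{\operatorname{var}(\hat\tau_1)},$$
where $h=\mathbb I_A$ and the supremum is over all targets and events with $P^f(A)=p$. This quantity does not depend on $\Sigma$. Define also
$$\Psi(\kappa)=\max_{0\le\lambda\le1/2}\Big[\tfrac12\log\{1+\lambda(1-\lambda)\}-\kappa\lambda\Big].$$
The function $\Psi$ is continuous, with $\Psi(0)=\frac12\log\frac54$, and it is positive exactly when $\kappa<1/2$.

**Proposition 5.2** *For every $\kappa>0$,*
$$\lim_{d\to\infty}\frac1d\log R_d(e^{-\kappa d})=-\Psi(\kappa).$$
*If $\kappa>1/2$, then $R_d(e^{-\kappa d})\to1$.*

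*Proof.* Let $p=e^{-\kappa d}$. The function $h=\mathbb I_A-p$ satisfies $\|h\|_{2/s}^2\le\{p(1-p)\}^s$. Proposition 5.1 then gives $R_d(p)\le2\Lambda_s\{p(1-p)\}^{s-1}$. The upper bound follows from Proposition 3.1 with $\lambda=1-s$, and from $R_d\le1$ when $\lambda=0$.

For the lower bound, take $\Sigma=I$ and the striped target with $\delta=1/d$ and
$$\varepsilon=\frac{p(1-\delta)}{\delta(1-p)}=e^{-\kappa d+o(d)}.$$
Fix $n$ and let $N\to\infty$. The probability that some candidate leaves the cube tends to zero, and the probability that a candidate falls in $A$ tends to $\delta$, uniformly in the current state. Hence $(\mathbb I_A(Z_t))_{t\le n}$ converges in distribution to the stationary two-state chain that enters $A$ with probability $\delta\varepsilon$ and leaves it with probability $1-\delta$. Its second eigenvalue is $\delta(1-\varepsilon)\in(0,\delta)$, so
$$\lim_{N\to\infty}\operatorname{var}(S)\le(n+1)\,p(1-p)\,\frac{1+\delta}{1-\delta}.$$

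Combine this with (2.4) and $p\le\delta\varepsilon/(1-\delta)$, and then let $n\to\infty$. We obtain
$$R_d(p)\ge\frac{(1-\delta)^3}{1+\delta}\,\frac1\varepsilon\iint\Phi=\frac{(1-\delta)^3}{1+\delta}\ \mathbb E\Big[\frac{1-\varepsilon}{1-\varepsilon+\varepsilon e^L}\Big].\tag{5.1}$$
Here $L=\log\{q(\eta)/q(\xi+\eta)\}=|\xi|^2/2+\xi\cdot\eta$, with $\xi$ and $\eta$ independent $\mathcal N(0,I)$.

The variable $L$ is a sum of $d$ i.i.d. terms with mean $1/2$ and Laplace transform $\{1+\lambda(1-\lambda)\}^{-1/2}$. By Cramér's theorem, for $0<\kappa'<\kappa\wedge\frac12$,
$$P(L\le\kappa'd)=\exp\{-d\,\Psi(\kappa')+o(d)\}.$$
On this event, the integrand in (5.1) exceeds $1/2$ for large $d$. Letting $\kappa'$ increase to $\kappa\wedge\frac12$ gives the lower bound. If $\kappa>1/2$, the law of large numbers shows that $\varepsilon e^L\to0$ in probability, so the right side of (5.1) tends to one. ■

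The threshold has a simple interpretation. After an acceptance, the next candidate provides a log-likelihood ratio $L$ of about $d/2$ in favor of that acceptance. The move stays hidden only if its prior odds were smaller than $e^{-d/2}$.

## 6. Conclusion.

The uniform variables of a Metropolis algorithm are generated independently of the past, but the later candidates reveal their effect. For normal and log-concave random walks in large dimension, almost nothing remains to be averaged once the candidates are given. A faster computation of the Rao-Blackwellized weights cannot change this. The bounds concern this particular conditioning, and they do not apply to control variates or to schemes that draw additional candidates, such as that of Douc and Robert (2011).

The exceptions found here are independent candidates, which reveal nothing, Cauchy increments, and events of probability below $e^{-d/2}$. In the last two cases our lower bounds use specially constructed targets, which may depend on $n$. They show that the upper bounds cannot be extended, but they do not promise a gain in any given application.

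Two questions remain open. Our bound for the normal random walk needs $M_0<1$, and we do not know the smallest dimension in which $\Gamma(q)$ is finite. It would also be useful to know whether $\Gamma(q)$ is comparable to $T(q)$ for every log-concave $q$ in large dimension, as it is in the normal case. The largest possible improvement could then be assessed from the increments alone, before running the algorithm.
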